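\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\par\noindent{\bf Proof}\ \,}{\hfill$\blacksquare$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}[1]{{\bf E}\left[#1\right]}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE \bf On Fixed Base Stations that Dominate Mobile Ones
for State Estimation over Lossy Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sensors in $\R^d$ send linear measurements to base stations that feed one
Kalman filter. Packets are lost independently, with a probability that is
nondecreasing in the distance to the nearest station and is zero at distance
zero. Let $r$ be the rank of the stacked measurement matrix. We prove that
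at most $52\cdot5^dmr$ fixed stations, all at sensor positions, give an
expected error covariance no larger in the Loewner order than that of any
$m$ mobile, adaptively steered stations. One placement serves every plant
and every time, whatever the number of sensors, and for fixed $d$ the order
$mr$ is optimal. The main tool is a reversal of the matrix
arithmetic--harmonic mean inequality. In a sum of positive semidefinite
$r\times r$ matrices with independent Bernoulli coefficients and invertible
mean, one can set at most $100r$ coefficients to one so that the expected
inverse is at most the inverse of the original mean. For sensors with
proportional information matrices, a single station at a sensor is within a
factor $4$ of any single mobile station on the line, and within a factor
$12$ in the plane.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
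\section{Introduction}
\label{sec:intro}

A wireless sensor network often has far more sensors than the monitored
process has states. How much of their information reaches the estimator
depends on where the receivers stand, because long links lose more packets.
The receivers are installed once, and they may have to serve processes whose
dynamics are not known at that time.

Kalman filtering with given loss statistics has been studied extensively
\cite{Sinopoli,Liu,Quevedo}, and so have the use of relays \cite{Leong} and
the choice of a node to host a controller \cite{Robinson,QuevedoPlace}.
Topcu, Hsu and Poolla \cite{Topcu} posed the placement problem in a
demanding form. They asked for a fixed base station location that minimizes
the expected error covariance in the Loewner order, whatever the current
covariance may be. For two sensors with a common measurement matrix, equal
noise covariances or scalar outputs, a convex arrival probability and one
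filter step, they found that a sensor position is optimal. Their simulations
suggested an extension to arbitrary collinear sensors, while a planar example
showed a local minimum away from the sensors.

In general no single location meets their requirement. With unlike sensors,
every fixed location can even give an unbounded error when a moving station
gives a bounded one (Section \ref{sec:examples}). In this paper we determine,
up to a constant that depends only on the spatial dimension, how many
stations are needed to meet it. Let $r$ be the rank of the stacked
measurement matrix, which is at most the state dimension. For independent
losses that are monotone in distance and vanish at distance zero, Theorem
\ref{thm:main} gives $O(mr)$ \emph{sensor positions} that are at least as
good as any $m$ locations. The comparison is in the Loewner order, with no
loss factor, for all plants and all times at once. It remains true when the
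$m$ competing stations move in response to the data. The number of sensors,
their positions, their measurement matrices and their noise covariances are
arbitrary.

The main obstacle is the randomness of the losses. A placement with large
mean information can have a poor mean covariance, since rare loss patterns
may dominate the expected inverse. Theorem \ref{thm:wire} removes this
obstacle: after at most $100r$ sensors are wired, the harmonic mean of the
information matrix dominates its original arithmetic mean.

The closest result we know is due to Derezi\'nski, Liang and Mahoney
\cite{DLM}, who build on proportional volume sampling \cite{NST}. For
summands of rank one, their results give the same inequality on average over
a \emph{random}, determinantal set of at most $r$ indices. Since the Loewner
order is partial, such an average does not yield one set that works. Theorem
\ref{thm:wire} provides one set, and it allows summands of any rank.
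Approximate bounds on the expected inverse of sampled matrices appear in
\cite{Cohen,DLDM,Niu}. On the deterministic side, we use the barrier method
of \cite{BSS} in the form developed in \cite{ALO,ALSW}. Our treatment of the
mean information is related to one-sided spectral rounding \cite{LauZhou}
and to volumetric spanners \cite{Hazan,Bhaskara}.

Section \ref{sec:prelim} collects facts on filtering and on selecting
matrices. Section \ref{sec:placement} formulates the problem, proves the two
theorems and gives lower bounds. Section \ref{sec:prop} returns to sensors
that differ only in noise level, where one or two stations already give
strong guarantees.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}
\label{sec:prelim}

All matrices are real, $X^*$ is the transpose of $X$, and $X\succeq Y$ means
that $X-Y$ is positive semidefinite.

\subsection{Kalman Filtering with Packet Losses}

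Consider the process and the $N$ sensors
\[
x_{k+1}=Ax_k+w_k,\qquad y_k^i=C_ix_k+v_k^i,\quad i=1,\dots,N.
\]
The vectors $x_0\in\R^n$, $w_k$ and $v_k^i$ are independent and Gaussian,
with zero mean and covariances $P_0\succeq0$, $Q\succeq0$ and $R_i\succ0$.
We call $(A,Q,P_0)$ the \emph{plant}. The matrices $A$ and $Q$ may vary with
time, and no stability is assumed.

Let $r\ge1$ be the rank of the matrix obtained by stacking the $C_i$. Choose
$C\in\R^{r\times n}$ with the same row space, write $C_i=L_iC$, and put
\[
G_i=L_i^*R_i^{-1}L_i\in\R^{r\times r}.
\]
Then $\sum_iG_i\succ0$. Let $\gamma_k^i$ be $1$ if $y_k^i$ is received and
$0$ otherwise. The prediction error covariance of the Kalman filter obeys
\begin{equation}
\label{eq:ric}
P_{k+1}=AP_k(I+C^*X_kCP_k)^{-1}A^*+Q,\qquad X_k=\sum_i\gamma_k^iG_i .
\end{equation}
For $H\succ0$, let $\Pi_k(H)$ be the deterministic solution of this recursion
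that starts at $P_0$ and has $H$ in place of every $X_k$.

\begin{lemma}
\label{lem:compare}
Let $H\succ0$ and $c\ge1$. The following hold for every plant and every joint
distribution of $X_0,\dots,X_{k-1}$.
\begin{itemize}
\item[(a)] If $\E{X_j}\preceq H$ for all $j<k$, then
$\E{P_k}\succeq\Pi_k(H)$.
\item[(b)] If $X_j\succ0$ almost surely and $\E{X_j^{-1}}\preceq cH^{-1}$
for all $j<k$, then $\E{P_k}\preceq c\,\Pi_k(H)$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $x_j=\Phi_j\zeta$ for $j\le k$, with $\zeta$ a standard Gaussian
vector, and let $D_j=C\Phi_j$. For given $X_0,\dots,X_{k-1}$, the recursion
\eqref{eq:ric} computes the posterior covariance
\[
P_k=\Phi_k\Big(I+\sum_{j<k}D_j^*X_jD_j\Big)^{-1}\Phi_k^* .
\]
Fix $z\in\R^n$ and put $b=\Phi_k^*z$. Completing the square gives
\begin{align*}
z^*P_kz&=\max_a\Big\{2b^*a-|a|^2-\sum_{j<k}(D_ja)^*X_jD_ja\Big\}\\
&=\min_{u_0,\dots,u_{k-1}}\Big\{\Big|b-\sum_{j<k}D_j^*u_j\Big|^2
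+\sum_{j<k}u_j^*X_j^{-1}u_j\Big\}.
\end{align*}
The second line uses the matrix inversion lemma and requires $X_j\succ0$. In
each line, insert the deterministic optimizer that belongs to $X_j\equiv H$
and take expectations. The first line gives (a), and the second gives (b).
\end{proof}

\subsection{Selecting Matrices}

The next lemma is a barrier argument \cite{BSS} with the potential that
corresponds to the $\ell_{1/2}$ regularizer of \cite{ALO,ALSW}. We need a
version for set functions that are not additive.

\begin{lemma}
\label{lem:barrier}
Let $s\ge0$, and let an $r\times r$ matrix $H(S)\succeq0$ be given for every
subset $S$ of a finite set. Suppose that for every $S$ there are numbers
$\pi_i\ge0$ with $\sum_i\pi_i\le s$, matrices
$0\preceq\Delta_i\preceq H(S\cup\{i\})-H(S)$, and a symmetric matrix $\Gamma$
such that
\[
\Gamma\succeq I-H(S),\qquad \Gamma^2\preceq Z\preceq I,\qquad
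\text{where } Z=\sum_i\pi_i\Delta_i .
\]
Then $H(S)\succeq I/2$ for some $S$ with $|S|\le\lceil3s+24r\rceil$.
\end{lemma}

\begin{proof}
Let $\alpha=1/(64r)$ and $L=s+8r$. For $H\succeq0$ define
\[
\Psi(H)=\max\big\{l-\alpha\tr(H-lI)^{-1}:\ lI\prec H\big\}.
\]
Then $H\succeq\Psi(H)I$, and the choice $l=-1/8$ shows that $\Psi(H)\ge-1/4$.

Fix $S$ and write $H=H(S)$. Let $l$ be the maximizer, and put
$W=(H-lI)^{-1}$ and $Y=\alpha W^2$. Stationarity in $l$ gives $\tr Y=1$.
Hence $\tr W\le(r\tr W^2)^{1/2}=8r$, and
\[
\tr(YH)=l+\alpha\tr W=\Psi(H)+2\alpha\tr W\le\Psi(H)+1/4 .
\]
Let $g=3/4-\Psi(H)\le1$, and suppose that $g>1/4$. Then
$\tr(Y\Gamma)\ge1-\tr(YH)\ge g$, so the Cauchy--Schwarz inequality gives
\[
\sum_i\pi_i\tr(Y\Delta_i)\ge\tr(Y\Gamma^2)\ge(\tr Y\Gamma)^2\ge g^2 .
\]
On the other hand, $\sum_i\pi_i(1+\tr W\Delta_i)\le s+\tr W\le L$. Some $i$
therefore satisfies $\tr(Y\Delta_i)/(1+\tr W\Delta_i)\ge g^2/L$.

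The matrix $D=W^{1/2}\Delta_iW^{1/2}$ satisfies
$I-(I+D)^{-1}\succeq D/(1+\tr D)$. Using the same $l$ for the enlarged set,
we obtain
\[
\Psi(H(S\cup\{i\}))-\Psi(H)\ge\alpha\tr\big(W(I-(I+D)^{-1})\big)
\ge\frac{\tr(Y\Delta_i)}{1+\tr W\Delta_i}\ge\frac{g^2}{L}.
\]
Thus the new value $g'$ is at most $g-g^2/L$. If $g'>0$, this implies
$1/g'\ge1/g+1/L$. Starting from the empty set, we reach $g\le1/4$, that is
$\Psi\ge1/2$, in at most $\lceil3L\rceil$ steps.
\end{proof}

We record a consequence. When the sets $B_e$ below are distinct singletons
and the matrices have rank one, it is a one-sided rounding theorem of the
kind proved in \cite{ALSW,LauZhou}.

\begin{lemma}
\label{lem:cover}
Let $\nu$ be a measure of total mass $\sigma$ on a finite set $\mathcal Y$.
For finitely many indices $e$, let $F_e\succeq0$ be $r\times r$ and let
$B_e\subseteq\mathcal Y$ satisfy $\nu(B_e)\le1/2$. Then there is
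$U\subseteq\mathcal Y$ with $|U|\le\lceil6\sigma+24r\rceil$ and
\[
\sum_{e:\,B_e\cap U\ne\emptyset}F_e\succeq\sum_e\nu(B_e)F_e .
\]
\end{lemma}

\begin{proof}
Discard the indices with $\nu(B_e)=0$. If the right side is zero, there is
nothing to prove. Otherwise its range contains the range of every remaining
$F_e$. After restricting to this range and applying a congruence, we may
assume that the right side is $I$. Put
\[
H(U)=\frac12\sum_{e:\,B_e\cap U\ne\emptyset}F_e,\qquad
\Delta_\eta=H(U\cup\{\eta\})-H(U),\qquad \pi_\eta=2\nu(\{\eta\}).
\]
Then $Z=\sum_{e:\,B_e\cap U=\emptyset}\nu(B_e)F_e$. So $0\preceq Z\preceq I$,
and $Z\succeq I-H(U)$ because $\nu(B_e)\le1/2$. Apply Lemma \ref{lem:barrier}
with $\Gamma=Z$ and $s=2\sigma$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Base Station Placement}
\label{sec:placement}

\subsection{Problem Formulation}
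\label{sec:form}

Sensor $i$ is located at $\xi_i\in\R^d$. Its link is described by a
nonincreasing function $f_i:[0,\infty)\to[0,1]$ with $f_i(0)=1$. As in
\cite{Topcu}, the last condition says that a sensor is wired to a station
placed on it. The stations pass what they receive to one filter without
further loss. If they occupy a finite set $V\subset\R^d$, the packet of
sensor $i$ arrives with probability
\[
\lambda_i(V)=f_i(\dist(\xi_i,V)),
\]
and the mean information per step is
\[
M(V)=\sum_i\lambda_i(V)G_i .
\]
We set $M(\emptyset)=0$.

A \emph{policy for $m$ mobile stations} chooses at each time $k$ a set $V_k$
of at most $m$ points. The choice may use the plant, everything received
before time $k$, and independent randomization. There is no limit on speed.
Given $V_k$ and the past, the indicators $\gamma_k^1,\dots,\gamma_k^N$ have
means $\lambda_i(V_k)$ and are independent of each other and of the Gaussian
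variables. We write $P_k^{\rm mob}$ for the resulting solution of
\eqref{eq:ric}, and $P_k^U$ for the solution when $V_k=U$ at all times.

We say that a fixed set $U$ \emph{dominates $m$ mobile stations} if
\[
\E{P_k^U}\preceq\E{P_k^{\rm mob}}
\]
for every plant, every such policy and every $k$. Taking $m=1$, $k=1$ and
constant policies shows that such a set is at least as good as every
location in the sense required in \cite{Topcu}. Since $k$ is arbitrary,
domination also covers discounted and long-run average mean square errors.

\begin{theorem}
\label{thm:main}
In the model above, for every $m\ge1$ there is a set
$U\subseteq\{\xi_1,\dots,\xi_N\}$ with
\[
|U|\le5^d(8m+24)r+100r\le52\cdot5^dmr
\]
that dominates $m$ mobile stations. More precisely, there is a matrix
$H\succ0$ such that
\[
\E{P_k^U}\preceq\Pi_k(H)\preceq\E{P_k^{\rm mob}}
\]
for every plant, every policy for $m$ mobile stations and every $k$. Both $U$
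and $H$ depend only on $m$ and the data $(\xi_i,f_i,G_i)$.
\end{theorem}

In view of Lemma \ref{lem:compare}, we need a placement whose \emph{harmonic}
mean information dominates the \emph{arithmetic} mean information of every
competitor. Section \ref{sec:wire} passes from arithmetic to harmonic means.
Section \ref{sec:mean} treats the arithmetic means and completes the proof.

\subsection{Wiring a Few Sensors}
\label{sec:wire}

No geometry is used in this section. Let $G_1,\dots,G_N\succeq0$ be
$r\times r$ matrices, let $\gamma_1,\dots,\gamma_N$ be independent Bernoulli
variables with means $\lambda_i$, and suppose that
$M=\sum_i\lambda_iG_i\succ0$. If the sensors in $S$ are wired, the
information is
\[
X_S=\sum_{i\in S}G_i+\sum_{i\notin S}\gamma_iG_i .
\]

\begin{theorem}
\label{thm:wire}
There is a set $S$ with $|S|\le100r$ such that $\sum_{i\in S}G_i\succ0$ and
\[
\E{X_S^{-1}}\preceq M^{-1}.
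\]
\end{theorem}

If all $G_i$ have rank one and all $\lambda_i<1$, then $r$ wires are needed
merely for $X_S$ to be almost surely invertible. So the order of the bound is
optimal. We first prove the inequality with a factor two.

\begin{lemma}
\label{lem:half}
There is a set $S$ with $|S|\le28r$ such that $\sum_{i\in S}G_i\succ0$ and
$\E{X_S^{-1}}\preceq2M^{-1}$.
\end{lemma}

\begin{proof}
After a congruence, $M=I$. Choose a set $S_0$ of at most $r$ indices with
$\sum_{i\in S_0}G_i\succ0$, by adding indices that raise the rank. For
$S\supseteq S_0$ let
\[
H(S)=\big(\E{X_S^{-1}}\big)^{-1}.
\]
We verify the hypothesis of Lemma \ref{lem:barrier} for
$S\mapsto H(S_0\cup S)$ with $s=r$. That lemma then adds at most $27r$
indices and gives the claim.

Fix $S\supseteq S_0$. Write $X=X_S$, $H=H(S)$ and
$H_i=H(S\cup\{i\})\succeq H$. Let $\bar\gamma_i=1$ for $i\in S$ and
$\bar\gamma_i=\gamma_i$ otherwise, and let $\bar\lambda_i=\E{\bar\gamma_i}$.
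By independence,
\begin{equation}
\label{eq:bias}
\E{\bar\gamma_i\,\varphi(X)}=\bar\lambda_i\,\E{\varphi(X_{S\cup\{i\}})}
\end{equation}
for every function $\varphi$. Also, $\E{Y}G_i\E{Y}\preceq\E{YG_iY}$ for every
random symmetric matrix $Y$. Since $X=\sum_i\bar\gamma_iG_i$, we obtain
\begin{align}
\sum_i\bar\lambda_iH_i^{-1}G_i&=\E{X^{-1}X}=I,\label{eq:id1}\\
\sum_i\bar\lambda_iH_i^{-1}G_iH_i^{-1}&\preceq\E{X^{-1}XX^{-1}}=H^{-1}.
\label{eq:id2}
\end{align}

Define
\[
K_i=I-HH_i^{-1},\qquad \ell_i=\tr(H_i^{-1}G_i),\qquad
\pi_i=\lambda_i\ell_i,\qquad \Delta_i=K_iG_iK_i^*/\ell_i,
\]
with $\Delta_i=0$ if $G_i=0$. The trace of \eqref{eq:id1} gives
$\sum_i\pi_i\le r$. From $G_i\preceq\ell_iH_i$ and
$0\preceq H_i-H\preceq H_i$ we get
\[
0\preceq\Delta_i\preceq K_iH_iK_i^*=(H_i-H)H_i^{-1}(H_i-H)\preceq H_i-H .
\]
Next let $\Gamma=\E{X}-H$. Since $\E{X}\succeq I$, we have
$\Gamma\succeq I-H$. Since $H\succeq\sum_{i\in S}G_i$, we also have
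$\Gamma\preceq\sum_{i\notin S}\lambda_iG_i\preceq I$.

It remains to bound $Z=\sum_i\lambda_iK_iG_iK_i^*$. For $i\in S$ we have
$K_i=0$, so $\lambda_i$ may be replaced by $\bar\lambda_i$ in every term that
contains $K_i$. Expanding and using \eqref{eq:id1} and \eqref{eq:id2} gives
\[
\sum_i\lambda_iK_iG_i=\E{X}-H=\Gamma,\qquad
Z\preceq\E{X}-2H+HH^{-1}H=\Gamma\preceq I .
\]
Finally, since $\sum_i\lambda_iG_i=I$,
\[
0\preceq\sum_i\lambda_i(K_i-\Gamma)G_i(K_i-\Gamma)^*=Z-\Gamma^2 .
\]
All the hypotheses of Lemma \ref{lem:barrier} hold.
\end{proof}

To remove the factor two, we must compare the gain from wiring with the loss
from randomness, and both may be arbitrarily small. We split each arrival
into two independent chances. The first keeps the expected inverse bounded,
and the second is used to measure the fluctuations.

\medskip
\noindent{\bf Proof of Theorem \ref{thm:wire}}\ \,
Assume again that $M=I$, and let $q_i=1-\lambda_i$. Write
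$\gamma_i=\max(\gamma_i',\gamma_i'')$, where all $\gamma_i'$ and $\gamma_i''$
are independent Bernoulli variables with means
\[
\lambda_i'=\frac{\lambda_i}{2},\qquad
\lambda_i''=\frac{\lambda_i}{2-\lambda_i}.
\]
This is possible because $(1-\lambda_i')(1-\lambda_i'')=q_i$. Apply Lemma
\ref{lem:half} to the $\gamma_i'$, whose mean information is $I/2$. We obtain
a set $S_1$ with $|S_1|\le28r$, $\sum_{i\in S_1}G_i\succ0$ and
\begin{equation}
\label{eq:four}
\E{(X')^{-1}}\preceq4I,\qquad
X'=\sum_{i\in S_1}G_i+\sum_{i\notin S_1}\gamma_i'G_i .
\end{equation}

Let $\kappa_i=8\lambda_i\tr G_i$, so that $\sum_i\kappa_i=8r$. We claim that
every $S\supseteq S_1$ satisfies
\begin{equation}
\label{eq:claim}
\big(\E{X_S^{-1}}\big)^{-1}\succeq
I+\sum_{i\in S}q_iG_i-\sum_{i\notin S}\kappa_iq_iG_i .
\end{equation}
Denote the left side by $H$, fix $z\in\R^r$, and put $u=X_S^{-1}Hz-z$. Then
$\E{u}=0$. Let $T=\{i\notin S:0<\lambda_i<1\}$, and for $i\in T$ let
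$u_i=\E{u\mid\gamma_i=1}$. Expanding $z^*Hz=\E{(z+u)^*X_S(z+u)}$ gives
\begin{equation}
\label{eq:expand}
z^*Hz=z^*\E{X_S}z+2\sum_{i\in T}\lambda_iz^*G_iu_i+\E{u^*X_Su}.
\end{equation}

Let $\bar u=\E{u\mid\gamma''}$. Since $X_S\succeq X'\succ0$, every vector $b$
satisfies
\[
u^*X_Su\ge u^*X'u\ge2b^*u-b^*(X')^{-1}b .
\]
Take $b=\bar u/4$ and condition on $\gamma''$, which is independent of $X'$.
By \eqref{eq:four},
\[
\E{u^*X_Su}\ge\tfrac14\E{|\bar u|^2}.
\]
The variables
$\chi_i=(\gamma_i''-\lambda_i'')/\sqrt{\lambda_i''(1-\lambda_i'')}$, $i\in T$,
are orthonormal. The vector $u$ is a function of $\gamma$, and $\gamma$ has
the same law given $\gamma_i''=1$ as given $\gamma_i=1$. Hence
\[
\E{\chi_i\bar u}=\E{\chi_iu}
=\Big(\frac{\lambda_i''}{1-\lambda_i''}\Big)^{1/2}u_i
=\Big(\frac{\lambda_i}{2q_i}\Big)^{1/2}u_i .
\]
Bessel's inequality now yields
$\E{u^*X_Su}\ge\sum_{i\in T}\lambda_i|u_i|^2/(8q_i)$. For each $i\in T$,
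\[
2\lambda_iz^*G_iu_i+\frac{\lambda_i}{8q_i}|u_i|^2
\ge-8\lambda_iq_i|G_iz|^2\ge-\kappa_iq_i\,z^*G_iz,
\]
because $G_i^2\preceq(\tr G_i)G_i$. Substituting these bounds and
$\E{X_S}=I+\sum_{i\in S}q_iG_i$ into \eqref{eq:expand} proves
\eqref{eq:claim}.

Let $S_2=\{i:\kappa_i>1/2\}$ and $\sigma=\sum_{i\notin S_2}\kappa_i$. Then
$|S_2|\le2(8r-\sigma)$. Apply Lemma \ref{lem:cover} to the indices outside
$S_2$, with $\nu(\{i\})=\kappa_i$, $B_i=\{i\}$ and $F_i=q_iG_i$. It gives a
set $S_3$ with
\[
|S_3|\le\lceil6\sigma+24r\rceil,\qquad
\sum_{i\in S_3}q_iG_i\succeq\sum_{i\notin S_2}\kappa_iq_iG_i .
\]
For $S=S_1\cup S_2\cup S_3$, the right side of \eqref{eq:claim} is at least
$I$. Since $|S_2|+6\sigma\le48r$, we have $|S_2|+|S_3|\le72r$, and therefore
$|S|\le100r$.\hfill$\blacksquare$

\medskip
Together with Lemma \ref{lem:compare}, the theorem has a direct meaning for
filtering.

\begin{corollary}
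\label{cor:wire}
Suppose that at each time the links are independent, with arrival
probabilities $\lambda_i$ and $M=\sum_i\lambda_iG_i\succ0$. One can wire at
most $100r$ sensors so that $\E{P_k}\preceq\Pi_k(M)$ for every plant and
every $k$. In particular, the wired network is at least as good as any
arrival process with $\E{\gamma_k^i}\le\lambda_i$ for all $i$ and $k$,
however its arrivals are coordinated.
\end{corollary}

\subsection{Choosing the Positions}
\label{sec:mean}

We need the packing argument behind the Besicovitch covering theorem (see
\cite{Furedi}). The proof is included for completeness. All balls are closed,
and radius zero is allowed.

\begin{lemma}
\label{lem:pierce}
Suppose that finitely many balls in $\R^d$, each of radius at least $\rho$,
all meet a ball $B$ of radius $\rho$. Then one can select at most $5^d$ of
their centers so that each of the balls contains a selected center.
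\end{lemma}

\begin{proof}
If one of the balls has radius zero, it equals $B$, and its center suffices.
Otherwise, after enlarging $B$ if $\rho=0$ and rescaling, we may take $B$ to
be the unit ball. Go through the balls in order of nondecreasing radius, and
select the center of a ball if that ball contains no center selected so far.
Then every ball contains a selected center. Two selected centers $a,b$ with
$|a|\le|b|$ are farther apart than both radii, so $|a-b|>\max(1,|b|-1)$.

Let $\hat a$ and $\hat b$ be their radial projections into the ball of radius
$2$ about the origin. If $|b|\le2$, then $|\hat a-\hat b|>1$. If
$|a|\le2<|b|$, then $|\hat a-\hat b|\ge|a-b|-(|b|-2)>1$. If $|a|>2$, then
\[
|\hat a-\hat b|\ge\frac2{|a|}\big(|a-b|-(|b|-|a|)\big)
>\frac{2(|a|-1)}{|a|}>1 .
\]
The balls of radius $1/2$ about the projections are thus disjoint, and they
lie in a ball of radius $5/2$. Comparing volumes gives the bound.
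\end{proof}

The next proof combines the Kiefer--Wolfowitz optimal design argument
\cite{Kiefer} with the standard greedy construction of weak nets for balls
(see \cite{MSW} for nets of linear size). A fixed point makes the two
compatible.

\begin{lemma}
\label{lem:mean}
There is a set $U_0$ of at most $5^d(8m+24)r$ sensor positions such that
$M(U_0)\succeq M(V)$ for every $V\subset\R^d$ with $|V|\le m$.
\end{lemma}

\begin{proof}
It suffices to treat the sets $V$ inside an arbitrary finite set $\mathcal Y$
that contains all sensor positions. Indeed, there are finitely many
candidates for $U_0$. If each failed for some $V$, we could put all these
sets $V$ into one $\mathcal Y$.

Let $0=\rho_{i0}<\dots<\rho_{it_i}$ be the distances from $\xi_i$ to the
points of $\mathcal Y$. For $e=(i,t)$, let $B_e$ be the ball of radius
$\rho_{it}$ about $\xi_i$, and let
\[
F_e=\big(f_i(\rho_{it})-f_i(\rho_{i,t+1})\big)G_i\succeq0,
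\]
where $f_i(\rho_{i,t_i+1})$ is read as $0$. Let $\mathbf 1_e(V)$ be $1$ if
$V$ meets $B_e$ and $0$ otherwise. By telescoping,
\begin{equation}
\label{eq:layer}
M(V)=\sum_e\mathbf 1_e(V)F_e\qquad\text{for }V\subseteq\mathcal Y .
\end{equation}

Put $\sigma=mr$. Let $\omega:[0,1]\to[0,1]$ be continuous, equal to $1$ on
$[0,1/(2\sigma+1)]$ and equal to $0$ on $[1/(2\sigma),1]$. For a probability
vector $\nu$ on $\mathcal Y$ and a point $\eta\in\mathcal Y$, define
\[
J_\nu(\eta)=\sum_{e:\,\eta\in B_e}\omega(\nu(B_e))F_e .
\]
Let $\mathcal D(\nu)$ be the set of probability vectors $\nu'$ such that
\[
J_\nu(\eta)\preceq r\bar J\quad\text{for all }\eta\in\mathcal Y,\qquad
\text{where }\bar J=\sum_{\theta\in\mathcal Y}\nu'_\theta J_\nu(\theta).
\]
This set is convex, and the map $\mathcal D$ has a closed graph. The set is
also nonempty. This is clear if all $J_\nu(\eta)$ vanish. Otherwise, restrict
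to the sum of their ranges and let $\nu'$ maximize $\log\det\bar J$.
Differentiating toward the point mass at $\eta$ gives
$\tr(\bar J^{-1}J_\nu(\eta))\le r$, and hence $J_\nu(\eta)\preceq r\bar J$.

Kakutani's theorem \cite{Kakutani} states that a set-valued map of a simplex
into itself with a closed graph and nonempty convex values has a fixed point.
So fix $\nu\in\mathcal D(\nu)$, and write $\omega_e=\omega(\nu(B_e))$. For
$V\subseteq\mathcal Y$ with $|V|\le m$,
\[
\sum_e\omega_e\mathbf 1_e(V)F_e\preceq\sum_{\eta\in V}J_\nu(\eta)
\preceq\sum_e\sigma\nu(B_e)\,\omega_eF_e .
\]
If $\omega_e>0$, then $\sigma\nu(B_e)\le1/2$. Apply Lemma \ref{lem:cover} to
these indices, with the measure $\sigma\nu$ and the matrices $\omega_eF_e$.
It gives at most $6\sigma+24r$ points of $\mathcal Y$. By Lemma
\ref{lem:pierce} with $\rho=0$, each point can be replaced by at most $5^d$
sensor positions that meet all the balls $B_e$ containing it. We obtain a set
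$U_1$ of at most $5^d(6\sigma+24r)$ sensor positions such that, for all these
$V$,
\begin{equation}
\label{eq:light}
\sum_e\omega_e\mathbf 1_e(V)F_e\preceq\sum_e\omega_e\mathbf 1_e(U_1)F_e .
\end{equation}

Now consider the balls with $\omega_e<1$. Each has $\nu(B_e)>1/(2\sigma+1)$.
Pick one of least radius, remove all those that meet it, and repeat. The
picked balls are disjoint, so there are at most $2\sigma$ of them. Lemma
\ref{lem:pierce} applies to each removed group. Hence a set $U_2$ of at most
$2\sigma5^d$ sensor positions meets every ball with $\omega_e<1$, and
\begin{equation}
\label{eq:heavy}
\sum_e(1-\omega_e)\mathbf 1_e(V)F_e\preceq
\sum_e(1-\omega_e)\mathbf 1_e(U_2)F_e .
\end{equation}
Let $U_0=U_1\cup U_2$. Adding \eqref{eq:light} and \eqref{eq:heavy} and using
\eqref{eq:layer} gives $M(V)\preceq M(U_0)$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:main}}\ \,
Take $U_0$ from Lemma \ref{lem:mean} and put $H=M(U_0)$. Then
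$H\succeq M(\{\xi_i\})\succeq G_i$ for every $i$, so $H\succ0$. Under any
policy, $\E{X_k}=\E{M(V_k)}\preceq H$. Lemma \ref{lem:compare}(a) gives
$\Pi_k(H)\preceq\E{P_k^{\rm mob}}$.

Apply Theorem \ref{thm:wire} with $\lambda_i=\lambda_i(U_0)$, and let
$U=U_0\cup\{\xi_i:i\in S\}$. We have $\lambda_i(U)=1$ for $i\in S$, and
$\lambda_i(U)\ge\lambda_i(U_0)$ for all $i$. With stations at $U$, the matrix
$X_k$ can therefore be coupled with $X_S$ so that $X_k\succeq X_S$. It
follows that $\E{X_k^{-1}}\preceq H^{-1}$, and Lemma \ref{lem:compare}(b)
gives $\E{P_k^U}\preceq\Pi_k(H)$.\hfill$\blacksquare$

\medskip
The proof uses only the law of the arrivals at each single time. The upper
bound on $\E{P_k^U}$ therefore also holds for bursty links, provided that
they have the stated arrival probabilities and are independent across
sensors.

\subsection{Examples}
\label{sec:examples}

The following examples show that the bound in Theorem \ref{thm:main} has the
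right form. Let $\tau_d$ be the largest number of unit vectors in $\R^d$ with
pairwise distances greater than $1$. Then $\tau_1=2$ and $\tau_2=5$. The caps
of angular radius $60^\circ$ about a maximal family cover the sphere, so
$\tau_d$ grows exponentially with $d$.

\begin{proposition}
\label{prop:lower}
For all $d,m,r\ge1$ there are networks of rank $r$ with the following
properties.
\begin{itemize}
\item[(a)] Here $f_i(t)=e^{-t}$, and no set of fewer than $mr$ points
dominates $m$ mobile stations.
\item[(b)] Here $f_i(t)=e^{-t}$, and there is a plant for which one mobile
station keeps $P_k$ bounded, whereas $\E{P_k^U}$ is unbounded whenever
$|U|<r$.
\item[(c)] Here $f_i$ is the indicator of $[0,1]$, and no set of fewer than
$\tau_dmr$ sensor positions dominates $m$ mobile stations.
\end{itemize}
\end{proposition}

\begin{proof}
Let $n=r$, and let each sensor measure one coordinate with unit noise
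variance.

For (a), take $m$ sensors for each coordinate, all at distinct points, with
$A=P_0=I$ and $Q=0$. A set of fewer than $mr$ stations leaves some sensor
with arrival probability less than one. The expected variance of its
coordinate at time $1$ then exceeds $1/(1+m)$. Stations on the $m$ sensors of
that coordinate achieve $1/(1+m)$.

For (b), take one sensor for each coordinate, at mutual distances at least
$2$, with $A=2I$ and $Q=P_0=I$. A station that visits the sensors cyclically
resets each variance to at most $5$ every $r$ steps. If $|U|<r$, some sensor
is at distance at least $1$ from $U$. The expected variance of its coordinate
is then multiplied by at least $4(1-e^{-1})>1$ at each step.

For (c), take the network in (a) with mutual distances at least $4$. Replace
each sensor by $\tau_d$ copies on the unit sphere about it, more than $1$
apart. A station on a sensor hears only that sensor, whereas a station at the
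center of a sphere hears all $\tau_d$ copies. Thus $m$ stations can achieve
the variance $1/(1+m\tau_d)$ in any one coordinate. To match this in all
coordinates, every sensor position must be occupied.
\end{proof}

So the worst-case number of sensor positions needed to dominate $m$ mobile
stations is $2^{\Theta(d)}mr$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Proportional Case}
\label{sec:prop}

We call the sensors \emph{proportional} if $G_i=\beta_iG$ with scalars
$\beta_i>0$. This holds when they share a measurement matrix and have
proportional noise covariances, so it includes both cases analyzed in
\cite{Topcu}. Replacing $C$ by $G^{1/2}C$, we may take $G=I$ and regard $X_k$
and $M(V)$ as scalars. The dependence on $r$ then disappears.

\subsection{One Spare Station}

\begin{proposition}
\label{prop:spare}
Suppose that the sensors are proportional, $d=1$, and each $f_i$ is convex.
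Then some set of at most $m+1$ sensor positions dominates $m$ mobile
stations.
\end{proposition}

\begin{proof}
We have $M(V)=\sum_i\beta_i\max_{\eta\in V}f_i(|\xi_i-\eta|)$. As a function
of one point of $V$, this is convex between consecutive sensors, and it does
not increase as the point moves outward beyond the extreme sensors. So the
maximum $\mu$ of $M(V)$ over $|V|\le m$ is attained at a nonempty set $U_0$
of sensor positions.

Let $\lambda_i=\lambda_i(U_0)$. Some $\lambda_i$ equals one, so
$X_\emptyset>0$ almost surely. By \eqref{eq:bias},
\[
\sum_i\lambda_i\beta_i\,\E{1/X_{\{i\}}}=1 .
\]
Since $\sum_i\lambda_i\beta_i=\mu$, some $i$ has $\E{1/X_{\{i\}}}\le1/\mu$.
Take $U=U_0\cup\{\xi_i\}$, and conclude as in the proof of Theorem
\ref{thm:main}.
\end{proof}

The spare station cannot be omitted for $m=1$. Let $f_i(t)=\max(1-t,0)$, and
place three sensors at $0$, $1/2$ and $10$ with weights $1$, $1$ and $7/5$.
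For $A=C=1$ and $Q=0$ we have $P_1=1/(P_0^{-1}+X_0)$. Letting $P_0\to0$ shows
that a dominating location must maximize $\E{X_0}$, so it lies in $[0,1/2]$.
At all these locations $\E{1/X_0}\ge3/4$, whereas the third sensor gives
$5/7$. Each of them is therefore beaten when $P_0$ is large.

\subsection{A Single Station}

A single station at a sensor is nevertheless optimal up to a constant. The
scalar inequality behind this fact is the following.

\begin{lemma}
\label{lem:chain}
Let $\beta_1,\dots,\beta_p>0$, and let $\gamma_1,\dots,\gamma_p$ be
independent Bernoulli variables with means $\lambda_i$. Put
$T_j=\sum_{i\ge j}\gamma_i\beta_i$ and suppose that $\mu=\E{T_1}>0$. Then
$\E{1/(\beta_j+T_{j+1})}\le2/\mu$ for some $j$.
\end{lemma}

\begin{proof}
Suppose not, and let $a_j=\frac12\sum_{i<j}\lambda_i\beta_i$. We show by
downward induction on $j$ that
\[
a_j>0\qquad\text{and}\qquad\E{1/(a_j+T_j)}\le2/\mu .
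\]
For $j=1$ this contradicts $a_1=0$. For $j=p+1$ it holds because
$a_{p+1}=\mu/2$ and $T_{p+1}=0$.

Assume it for $j+1$. Our supposition then forces $\beta_j<a_{j+1}$, so
$a_j>0$. Condition on $T_{j+1}$, and put $b=a_{j+1}+T_{j+1}>\beta_j$ and
$t=b-\lambda_j\beta_j/2$. Since $t+\beta_j\le2b$,
\[
\frac1b-\Big(\frac{1-\lambda_j}{t}+\frac{\lambda_j}{t+\beta_j}\Big)
=\frac{\lambda_j\beta_j\,(2b-t-\beta_j)}{2bt(t+\beta_j)}\ge0 .
\]
The expression in parentheses is the conditional mean of $1/(a_j+T_j)$.
Taking expectations completes the induction.
\end{proof}

Let $c_d$ be the least number of sets of angular diameter at most $60^\circ$
that cover the unit sphere of $\R^d$. Thus $c_1=2$ and $c_2=6$. The
decomposition into cones used below is classical in potential theory
\cite{Ugaheri}.

\begin{proposition}
\label{prop:single}
Suppose that the sensors are proportional. Then there is a sensor $j$ such
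that
\[
\E{P_k^{\{\xi_j\}}}\preceq2c_d\,\E{P_k^{\rm mob}}
\]
for every plant, every policy for one mobile station and every $k$. The
factor is $4$ on the line and $12$ in the plane.
\end{proposition}

\begin{proof}
Let $h_j$ be the harmonic mean of the information $X_k$ when the station is
at $\xi_j$. Fix $\eta\in\R^d$ with $M(\{\eta\})>0$. Divide the sensors into
$c_d$ classes according to their direction from $\eta$, putting those located
at $\eta$ in any class. One class contributes at least $M(\{\eta\})/c_d$ to
$M(\{\eta\})$. Number its sensors in order of nondecreasing distance from
$\eta$.

For $i>j$ in this class, the angle condition gives
$|\xi_i-\xi_j|\le|\xi_i-\eta|$. A station at $\xi_j$ therefore hears sensor
$j$ surely, and hears each later sensor with at least the probability it has
at $\eta$. By Lemma \ref{lem:chain}, $\max_jh_j\ge M(\{\eta\})/(2c_d)$.

Now choose $j$ to maximize $h_j$, and apply both parts of Lemma
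\ref{lem:compare} with $H=\sup_\eta M(\{\eta\})$ and $c=2c_d$.
\end{proof}

The network in Proposition \ref{prop:lower}(c), with $m=r=1$ and
$P_0\to\infty$, shows that the factor cannot be less than $\tau_d$. By
Proposition \ref{prop:lower}(b), no finite factor holds for general sensors.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

A single base station need not have a location that is optimal in the Loewner
order. For independent losses that are monotone in distance and vanish at
distance zero, we showed that in a fixed spatial dimension $O(mr)$ stations
at sensor positions dominate any $m$ stations, fixed or mobile, for all
plants and all times. This order is optimal. The central step is that $O(r)$
wires compensate for all the randomness of independent links.

The constants in Theorems \ref{thm:main} and \ref{thm:wire} are large, so
these results are informative only when sensors greatly outnumber the rank
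$r$. They are existence results, and we make no claim about running time.
Finding the best constants and an efficient construction of the placement are
natural next problems.

\end{document}
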